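# A Convergence Criterion for Newsvendor-Type Models with Decision-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker repeatedly chooses a quantile of the empirical distribution of past observations, unaware that each decision changes the distribution of the next observation. Lee, Homem-de-Mello and Kleywegt proved that this process converges when the distributions have a common finite support and satisfy contraction or monotonicity conditions. We remove these requirements. We assume that the distribution is weakly continuous in the decision, that extreme decisions are pushed inward, and that fixed points are nondegenerate. All three assumptions hold automatically for finite support. The decisions then converge with probability 1 unless there is a *gap pair*: two decisions that push toward each other and generate no observations between them. The absence of gap pairs is necessary and sufficient for the number of oscillations within a compact set to have geometric tails, uniformly over the initial data. On intervals of fixed points our nondegeneracy condition includes a log log integral test, and we show that this test is sharp.

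## 1 Introduction

### 1.1 Quantile Decisions and Their Effect on the Data

For $\gamma\in(0,1)$, the $\gamma$-quantiles of a distribution function $F$ form the interval

$$\Psi_\gamma(F):=\{x\in\mathbb R: F(x-)\le\gamma\le F(x)\}.$$

Two standard models prescribe such a quantile.

**Newsvendor Problem** A product costs $c$, sells for $r$, and is salvaged for $s$, where $s<c<r$. An optimal order is a quantile of demand at level $(r-c)/(r-s)$. The model is incorrect if the amount on display affects demand.

**Revenue Management Problem** With two fares $r_1>r_2$, the capacity reserved for the high fare is a quantile of high-fare demand at level $1-r_2/r_1$. The model is incorrect if customers who would pay $r_1$ buy at $r_2$ whenever they can.

In both cases, a manager who keeps refitting the model is using data that earlier decisions helped to produce. We ask when the decisions settle.

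### 1.2 Iterative Decision Process

Let $\mathcal Q\subseteq\mathbb R$ be closed and nonempty. For $q\in\mathcal Q$, let $G(q,\cdot)$ be a probability distribution on $\mathcal Q$. We write $G(q,A)$ for the probability of a set $A$, and $G(q,x)$ and $G(q,x-)$ for those of $(-\infty,x]$ and $(-\infty,x)$. We study the following process of Lee et al. (2012).

**Iterative decision process (IDP)**

Initialization: Take a finite nonempty sample from $\mathcal Q$, possibly random, with empirical distribution $\hat H^0$.

For $k=0,1,2,\ldots$:

Step 1: Let $q^k$ be an endpoint of $\Psi_\gamma(\hat H^k)$.

Step 2: Draw $X^{k+1}$, whose conditional distribution given the history $\mathcal F^k$ is $G(q^k,\cdot)$.

Step 3: Add $X^{k+1}$ to the sample, and let $\hat H^{k+1}$ be the new empirical distribution.

The endpoint in Step 1 may be selected by any adapted rule, such as the smallest-quantile rule of Lee et al. Every decision is therefore an observed value. A process of this form, with any initial sample and any rule, is called a *run*. A point $p\in\mathcal Q$ is a *fixed point* if $p\in\Psi_\gamma(G(p,\cdot))$.

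### 1.3 Earlier Convergence Results

Cooper et al. (2006) showed that repeated refitting can steadily worsen revenue management decisions. Lee et al. (2012) proved two convergence theorems for the IDP with finite support. Their Theorem 1 requires a Wasserstein pseudo-contraction with constant $\alpha<1$, together with a stability constant $\kappa<1/\alpha$ for the quantile map. Their Theorem 2 requires a stochastically decreasing family and a lower bound on the probability of observing the fixed point. They suggested that this bound might be relaxed, and their experiments indicated convergence for continuous distributions as well.

The same recursion describes admission to social groups. Alon et al. (2016) prove convergence when $G(q,q)$ is continuous and strictly increasing and every interval of length $\varepsilon$ has probability between $c_1\varepsilon^2$ and $c_2\varepsilon$. Feldheim and Feldheim (2018) treat the family generated by a veto rule, for an arbitrary distribution of opinions. Neither paper assumes weak continuity, so their results are not special cases of ours. Two of our tools go back to this work: viewing the quantile as a random walk on the sample, and using accumulated observations to restrain it. The preprint arXiv:2612.17048 studies a running median whose observations are stochastically increasing in the current median.

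In performative prediction, convergence of the iterates is usually obtained by limiting the strength of the feedback (Perdomo et al., 2020; Khorsandi et al., 2024). Farina and Perdomo (2026) need no such limit, but their conclusion concerns the uniform mixture of all iterates of a no-regret algorithm. Esponda et al. (2019) study misspecified Bayesian learners with finitely many actions, and show that action frequencies may converge to a mixed equilibrium when the actions do not converge. The mixtures in Theorem 1 below are of that kind.

### 1.4 Goals of the Paper

Our aim is to replace contraction and monotonicity by a description of what obstructs convergence.

**Definition 1** *Points $u<v$ of $\mathcal Q$ form a* gap pair *if*

$$G(u,(u,v))=G(v,(u,v))=0\qquad\text{and}\qquad G(u,u)\le\gamma\le G(v,v-). \tag{1}$$

*The pair is* regular *if both inequalities are strict and both $u$ and $v$ lie in $\operatorname{supp}G(u,\cdot)\cup\operatorname{supp}G(v,\cdot)$.*

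Assume weak continuity, nondegenerate fixed points, and inward drift at infinity (Assumptions 1–3). Theorem 1 shows that, with probability 1, either the decisions converge to a fixed point or two of their limit points form a gap pair. If that pair is regular, the estimates still converge, to an explicit mixture. The support may be infinite, the feedback may be arbitrarily strong and nonmonotone, and there may be a continuum of fixed points.

Under the same assumptions, Theorem 2 shows that the absence of gap pairs is equivalent to a uniform bound on oscillations. Theorem 3 shows that the integral test in our nondegeneracy assumption is sharp.

Section 2 develops estimates for the movement of empirical quantiles. Section 3 proves Theorems 1 and 2 and recovers both theorems of Lee et al. Section 4 examines the assumptions, and Section 5 concludes. Two proofs are given in the Appendix.

## 2 Movement of Empirical Quantiles

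We use two properties of runs throughout. First, a run restarted at a stopping time, conditionally on an event known at that time, is again a run. Bounds valid for all runs therefore apply after stopping times. Second, replacing $x$ by $-x$ and $\gamma$ by $1-\gamma$ gives a run of the reflected family. We refer to this as *reflection*.

Open sets are relative to $\mathcal Q$, and an interval used as a set of decisions is understood to be intersected with $\mathcal Q$.

### 2.1 Counting Processes

Let $N^k(A)$ be the number of observations in $A$ at time $k$, including the initial sample, and let

$$S^k(y):=N^k((-\infty,y])-\gamma N^k(\mathbb R).$$

This function is nondecreasing in $y$, and $S^k(q^k-)\le0\le S^k(q^k)$. Hence

$$q^k\le y\ \Rightarrow\ S^k(y)\ge0,\qquad\qquad q^k>y\ \Rightarrow\ S^k(y)\le0. \tag{2}$$

Each increment of $S^k(y)$ is $1-\gamma$ or $-\gamma$. Its conditional mean, or *drift*, is $G(q^k,y)-\gamma$. Subtracting the accumulated drift leaves the *martingale part*, whose increments are bounded by 1.

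**Lemma 1** *(a) If $d$ has been observed by time $k$, then $d$ does not lie strictly between $q^k$ and $q^{k+1}$.*

*(b) Let $\delta>0$, and let $A\subseteq\mathcal Q\cap(-\infty,y]$ be a Borel set on which $G(\cdot,y)\ge\gamma+\delta$. Suppose that $q^0\in A$, and let $\tau$ be the exit time from $A$. Then*

$$\mathbb P[\tau<\infty,\ q^\tau>y\mid\mathcal F^0]\le\min\{e^{-\delta S^0(y)},\,1-\eta\},\qquad \eta:=\gamma\big(1-e^{-\delta(1-\gamma)}\big).$$

**Proof**

(a) If $q^k<d$, then $S^k(d-)\ge0$ and so $S^k(d)\ge1$. Thus $S^{k+1}(d)>0$, and $q^{k+1}\le d$ by (2). Reflection gives the other direction.

(b) Before $\tau$, Hoeffding's lemma gives $\mathbb E[e^{-\delta(S^{k+1}(y)-S^k(y))}\mid\mathcal F^k]\le e^{-\delta^2+\delta^2/8}\le1$. Hence $e^{-\delta S^{k\wedge\tau}(y)}$ is a nonnegative supermartingale. By (2) it reaches $[1,\infty)$ on the event in question, which gives the first bound. With probability at least $\gamma$ we have $X^1\le y$, and then $S^1(y)\ge1-\gamma$. Applying the same argument from time 1 gives the second bound. □

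### 2.2 Barriers

A region of downward drift is hard to cross if it contains many observations. Repeated attempts might nevertheless succeed. The next lemma controls all attempts at once, provided each has a chance of adding an observation to the region.

**Lemma 2** *Let $x\le y$, let $B$ be a closed interval containing $x$, and let $O\subseteq\mathcal Q$ be a Borel set. Suppose that, for some $\delta>0$,*

$$G(q,y)\ge\gamma+\delta\ \text{ on }O\cap[x,y],\qquad G(q,[x,y])\ge\delta\ \text{ on }O\cap B.$$

*Consider a run with $q^0\le y$, $N^0(B)\ge1$ and $N^0([x,y])\ge L\ge2$. Given $\mathcal F^0$, the probability that $q^0,\ldots,q^{k-1}\in O$ and $q^k>y$ for some $k$ is at most*

$$\min\{e^{-\delta S^0(y)},\,1-\eta\}+\frac{e^{-\delta(L-1)}}{\delta(1-e^{-\delta})}. \tag{3}$$

**Proof**

Write $N^i=N^i([x,y])$. Call $i\ge1$ an *entry* if $q^{i-1}<x\le q^i$. At an entry $S^i(x-)\ge-\gamma$, so $S^i(y)\ge N^i-1>0$ and $q^i\le y$.

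On the event in question, the first passage above $y$ therefore ends a stay in $O\cap[x,y]$. This stay began at time 0 or at an entry $i$ with $q^{i-1},q^i\in O$. By Lemma 1(b), the first possibility contributes at most the first term of (3). A stay that begins at an entry $i$ ends above $y$ with conditional probability at most $e^{-\delta(N^i-1)}$.

Let $d\in B$ be an initial observation. At an entry, Lemma 1(a) gives $q^i\in[x,d]$ if $d\ge x$, and $q^{i-1}\in[d,x)$ if $d<x$. Thus one of the times $i-1,i$ is a visit to $O\cap B$. Entries are never consecutive, so distinct entries give distinct visits. Their total contribution is at most

$$e^{\delta}\,\mathbb E\Big[\sum_{j:\,q^j\in O\cap B}e^{-\delta N^j}\ \Big|\ \mathcal F^0\Big].$$

At each such visit,

$$\mathbb E[e^{-\delta N^j}-e^{-\delta N^{j+1}}\mid\mathcal F^j]\ge\delta(1-e^{-\delta})e^{-\delta N^j}.$$

The decrements of $e^{-\delta N^j}$ are nonnegative and sum to at most $e^{-\delta L}$. This gives the second term of (3). □

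### 2.3 Persistent Sets

Let $\mathcal B$ be a finite nonempty family of Borel subsets of $\mathcal Q$. Put $\tau_0=0$, and let $\tau_{n+1}$ be the first time $k$ at which $\{q^i:\tau_n<i\le k\}$ meets every member of $\mathcal B$. We say that the $n$th *tour* of $\mathcal B$ ends at $\tau_n$. Define

$$\pi_n(O,\mathcal B):=\sup_{\text{runs}}\ \mathbb P[\tau_n<\infty\text{ and }q^1,\ldots,q^{\tau_n}\in O].$$

Shrinking $O$ or the members of $\mathcal B$ cannot increase $\pi_n$. Restarting at $\tau_n$ gives $\pi_{n+l}\le\pi_n\pi_l$. Consequently, either $\pi_n=1$ for all $n$, or $\pi_n\to0$ geometrically.

**Definition 2** *A nonempty compact set $W\subseteq\mathcal Q$ is* persistent *if $\pi_n(O,\mathcal B)=1$ for every $n$, every open $O\supseteq W$, and every finite nonempty family $\mathcal B$ of open sets that meet $W$.*

For compact $K\subseteq\mathcal Q$ and $x<y$, let $V_K(x,y)$ be the number of passages from $(-\infty,x]$ to $[y,\infty)$ completed before the decisions first leave $K$. Counting such upcrossings is a classical approach to one-dimensional urn processes (Hill et al., 1980).

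**Lemma 3** *(a) With probability 1, if $\{q^k\}$ is bounded, then its set of limit points is persistent.*

*(b) Suppose that no persistent subset of $K$ meets both $(-\infty,x]$ and $[y,\infty)$. Then there are $C<\infty$ and $\theta<1$ such that $\mathbb P[V_K(x,y)\ge n]\le C\theta^n$ for every $n$ and every run.*

**Proof**

(a) If the limit set $W$ is not persistent, then $\pi_n(O,\mathcal B)\to0$ for some $O$ and $\mathcal B$ as in Definition 2. After shrinking them, we may take $O$ to be a finite union of open intervals with rational endpoints, and each member of $\mathcal B$ to be one such interval. The run stays in $O$ from some time $k$ on and completes infinitely many tours. For fixed $(O,\mathcal B,k)$ this has probability 0, and there are countably many such triples.

(b) Let $\mathcal C=\{(-\infty,x],[y,\infty)\}$. Since $\mathbb P[V_K(x,y)\ge n+1]\le\pi_n(K,\mathcal C)$, it suffices to rule out $\pi_n(K,\mathcal C)=1$ for all $n$. Suppose that this holds.

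Call a compact set $W\subseteq K$ *active* if $\pi_n(O,\mathcal C)=1$ for all $n$ and all open $O\supseteq W$. Then $K$ is active. The intersection of a chain of active sets is active, because any open set containing it contains a member of the chain. By Zorn's lemma there is a minimal active set $W$. It meets both members of $\mathcal C$, since they are closed. We show that $W$ is persistent, which is a contradiction.

Take $O$ and $\mathcal B$ as in Definition 2. For $B\in\mathcal B$, the set $W\setminus B$ is not active. It therefore has an open neighborhood $O_B$ with $\pi_l(O_B,\mathcal C)\to0$. Let $O'=O\cap\bigcap_B(O_B\cup B)$, an open set containing $W$.

Divide $nl$ tours of $\mathcal C$ inside $O'$ into $n$ batches of $l$ tours. A batch that misses $B$ stays in $O_B$. If no batch misses any $B$, then $n$ tours of $\mathcal B$ are completed. Hence

$$\pi_n(O,\mathcal B)\ge\pi_{nl}(O',\mathcal C)-n\sum_{B\in\mathcal B}\pi_l(O_B,\mathcal C).$$

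The first term on the right is 1, and the sum tends to 0 as $l\to\infty$. □

## 3 Asymptotic Behavior of the IDP

### 3.1 Assumptions

**Assumption 1** *The map $q\mapsto G(q,\cdot)$ is weakly continuous on $\mathcal Q$.*

If $F_n\to F$ weakly and $x_n\to x$, then

$$\liminf F_n(x_n-)\ge F(x-),\qquad\limsup F_n(x_n)\le F(x). \tag{4}$$

Under Assumption 1, $G(q,q-)$ is therefore lower semicontinuous in $q$, and $G(q,q)$ is upper semicontinuous. Also, $G(q,J)$ is lower semicontinuous for every open set $J$.

**Assumption 2** *(a) If a fixed point $p$ is not an isolated point of $\mathcal Q$, then $\Psi_\gamma(G(p,\cdot))=\{p\}$.*

*(b) If $a<b$ and every real number in $[a,b]$ is a fixed point, then $m(\varepsilon):=\inf_{q\in[a,b]}G(q,q+\varepsilon)-\gamma$ satisfies*

$$\int_0^1\log\log\frac{e}{m(\varepsilon)}\,d\varepsilon<\infty. \tag{5}$$

Neither existence nor uniqueness of a fixed point is assumed. Part (b) is vacuous unless the fixed points fill an interval. It holds, for example, if $m(\varepsilon)\ge\exp(-\varepsilon^{-\beta})$ for some $\beta>0$ and all small $\varepsilon$. The integral is the one in Levinson's (1940) log log theorem for analytic functions, although we do not use that theorem.

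**Assumption 3** *There are $R,\delta>0$ such that, for $q\in\mathcal Q$, $G(q,q)\ge\gamma+\delta$ if $q\ge R$, and $G(q,q-)\le\gamma-\delta$ if $q\le-R$.*

Assumptions 1 and 2 are automatic if $\mathcal Q$ has no accumulation point. Assumption 3 is automatic if $\mathcal Q$ is bounded. It is used only through the next lemma, which is proved in the Appendix.

**Lemma 4** *Under Assumptions 1 and 3, $\{q^k\}$ is bounded with probability 1.*

### 3.2 The Structure of Persistent Sets

Runs that circulate near a persistent set can be supplied in advance with the observations that Lemma 2 requires.

**Lemma 5** *Suppose that Assumption 1 holds. Let $W$ be persistent and let $O\supseteq W$ be open. Let $B_0,B_1,I$ be open sets that meet $W$, and let $J$ be an open set with $G(w,J)>0$ for some $w\in W$. For every $L$ and $\varepsilon>0$, there is a run with*

$$q^0\in B_0\cap O,\qquad N^0(I)\ge1,\qquad N^0(J)\ge L$$

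*that reaches $B_1$ without leaving $O$ with probability greater than $1-\varepsilon$.*

**Proof**

For small $c>0$, the open set $B_2=\{q:G(q,J)>c\}$ meets $W$. Choose $l\ge1$ with $\mathbb P[\mathrm{Bin}(l,c)<L]<\varepsilon/2$. Take a run that completes $l+2$ tours of $\{B_0\cap O,B_1,B_2,I\}$ inside $O$ with probability greater than $1-\varepsilon/2$.

Let $\sigma$ be its first visit to $B_0\cap O$ after $\tau_l$. If $\sigma<\infty$, then $N^\sigma(I)\ge1$, because decisions are observed values. Moreover, at least $l$ visits to $B_2$ precede $\sigma$, so $\mathbb P[\sigma<\infty,\ N^\sigma(J)<L]<\varepsilon/2$.

Restart at $\sigma$, conditionally on $\{\sigma<\infty,\ N^\sigma(J)\ge L\}$. Since $\sigma\le\tau_{l+1}$, the last tour supplies the required visit to $B_1$. □

When $I$ or $J$ is not needed, we take it to be $\mathcal Q$. Points $u<v$ of $W$ are *consecutive* if $W\cap(u,v)=\varnothing$.

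**Lemma 6** *Suppose that Assumption 1 holds, and let $W$ be persistent with $a=\min W<b=\max W$.*

*(a) If $u<v$ are consecutive in $W$, then $G(w,(u,v))=0$ for every $w\in W$.*

*(b) Let $x<y<b$. Suppose that $W\cap(x,y)\ne\varnothing$ and that $G(w,y-)>\gamma$ for all $w\in W\cap[x,y]$. Then $x\ge a$. Moreover, every closed interval $B\ni x$ whose interior meets $W$ contains a point $w\in W$ with $G(w,(x,y))=0$.*

**Proof**

(a) Otherwise $G(w,J)>0$ for an open interval $J$ with $\bar J\subset(u,v)$. Apply Lemma 5 with $O=\mathcal Q\setminus\bar J$, taking $B_0$ and $B_1$ to be the parts of $O$ below and above $J$. The resulting run passes an observation in $J$ without visiting it, contrary to Lemma 1(a).

(b) By lower semicontinuity and compactness, $G(\cdot,y-)>\gamma+\delta$ on $W\cap[x,y]$ for some $\delta>0$. Hence

$$O:=\mathcal Q\setminus\{q\in[x,y]:G(q,y-)\le\gamma+\delta\}$$

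is an open set containing $W$. Let $B_0=(x,y)$ and $B_1=(y,\infty)$.

If $x<a$, replace $O$ by $O\cap(x,\infty)$. By Lemma 1(b), a run starting in $B_0\cap O$ reaches $B_1$ inside $O$ with probability at most $1-\eta$. This contradicts Lemma 5.

Next suppose that $G(\cdot,(x,y))>0$ on $W\cap B$. Decrease $\delta$ so that $G(\cdot,(x,y))>\delta$ there, and remove from $O$ the closed set $\{q\in B:G(q,(x,y))\le\delta\}$. Use Lemma 5 with $I=\operatorname{int}B$ and $J=(x,y)$. Lemma 2 applies to the resulting runs, and (3) is at most $1-\eta/2$ for large $L$. This is again a contradiction. □

The following proposition is the main step.

**Proposition 1** *Suppose that Assumptions 1 and 2 hold. Every persistent set $W$ with more than one point contains two consecutive points that form a gap pair. If such a pair $u,v$ is regular, then $W=\{u,v\}$.*

**Proof**

Let $a=\min W$ and $b=\max W$. Call $y<b$ an *upper wall* if there is $w_0\in W$ with $w_0<y$ such that $G(w,y-)>\gamma$ for all $w\in W\cap[w_0,y]$. Define lower walls by reflection.

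*Step 1: A wall yields a gap pair.* Let $y$ be an upper wall. The compact set $\{w\in W:w\le y,\ G(w,y-)\le\gamma\}$ is nonempty, since otherwise Lemma 6(b) would apply with $x<a$. Let $u<w_0$ be its largest element. The hypothesis of Lemma 6(b) then holds for every $x\in(u,w_0)$.

Suppose that there are points $w_n\in W\cap(u,w_0)$ with $w_n\downarrow u$. If $G(w_n,(w_n,y))>0$, then $G(\cdot,(w_n,y))>0$ on some interval $B=[x,x']$ with $u<x<w_n<x'$. This contradicts Lemma 6(b). Hence

$$G(w_n,w_n)=G(w_n,y-)>\gamma\quad\text{for every }n.$$

By (4), $G(u,u)\ge\gamma\ge G(u,y-)$. Thus $[u,y]\subseteq\Psi_\gamma(G(u,\cdot))$, contrary to Assumption 2(a).

It follows that $u$ has a successor $v\le w_0$ in $W$. We have $G(u,u)\le\gamma$, and Lemma 6(a) gives the equalities in (1). Suppose that $G(v,v-)<\gamma$. Since $G(v,y-)>\gamma$, we then have $G(v,[v,y))>0$. Fix $x\in(u,v)$. For $x'>v$ close to $v$, the function $G(\cdot,(x,y))$ is positive on $W\cap[x,x']$, contrary to Lemma 6(b). Therefore $u,v$ is a gap pair. Lower walls are handled by reflection.

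*Step 2: If there is no wall and no consecutive gap pair, then $W$ is an interval of fixed points.* Suppose that $u<v$ are consecutive. By Lemma 6(a), either $G(u,u)>\gamma$ or $G(v,v-)<\gamma$. Any $y\in(u,v)$ is then an upper or a lower wall, respectively. So there are no consecutive points, and $W$ is the real interval $[a,b]$.

If $G(w,w-)>\gamma$ at some $w\in W$, the same inequality holds on an interval $[w_0,y]$ with $a\le w_0<y<b$. Then $y$ is an upper wall. Likewise, $G(w,w)<\gamma$ would give a lower wall. Hence every point of $[a,b]$ is a fixed point.

*Step 3: An interval of fixed points is not persistent.* The function $m$ of Assumption 2(b) is nondecreasing, and by (5) it is positive on $(0,\infty)$. Let $y=(a+b)/2$. Since $G(a,y-)>\gamma$, there are $a'<a$ and $\delta>0$ such that $G(\cdot,y)\ge\gamma+\delta$ on $(a',a]$. Put $O=\mathcal Q\cap(a',\infty)$. For $z\in[y,b]$, $\varepsilon>0$, and $q\in O$ with $q\le z$,

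$$G(q,z)\ge\gamma,\qquad G(q,z+\varepsilon)\ge\gamma+\min\{\delta,m(\varepsilon)\}. \tag{6}$$

We confine the decisions below a slowly rising level. Let

$$h_j=\exp((5/4)^j),\qquad n_j=\lceil h_j^{3/2}\rceil,\qquad \varepsilon_j=2^{-j}+\operatorname{Leb}\{\varepsilon\in(0,1):m(\varepsilon)<2h_j^{-1/4}\}.$$

A given $\varepsilon$ belongs to $O(1+\log\log(e/m(\varepsilon)))$ of these sets, so (5) gives $\sum_j\varepsilon_j<\infty$. By monotonicity, $m(\varepsilon_j)\ge2h_j^{-1/4}$ whenever $\varepsilon_j<1$. Choose $j_0$ so that

$$\sum_{j\ge j_0}\varepsilon_j<\min\{1,b-y\},\qquad 2h_{j_0}^{-1/4}\le\delta,\qquad\sum_{j\ge j_0}2e^{-h_j^2/(2n_j)}\le\frac12.$$

Let $z_{j_0}=y$ and $z_{j+1}=z_j+\varepsilon_j$. Then $z_j\uparrow z_\infty<b$.

Consider any run with $q^0\in O$ and $q^0<y$, and let $l=\lceil h_{j_0}/(1-\gamma)\rceil$. By (2) and (6), with probability at least $\gamma^l$, those of the first $l$ observations that are drawn before the run leaves $O$ are all at most $y$. On this event the decisions stay at most $y$, and $S^l(y)\ge h_{j_0}$ unless the run has left $O$.

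Divide the time after $l$ into stages $j=j_0,j_0+1,\ldots$ of lengths $n_j$. By the maximal Azuma inequality, the following has conditional probability at least $1/2$: in every stage $j$, the martingale parts of $S(z_j)$ and $S(z_{j+1})$, measured from the start of the stage, stay above $-h_j$.

Suppose that both events occur and that stage $j$ starts with $S(z_j)\ge h_j$. As long as the run is in $O$, induction on time using (2) and (6) gives $S^k(z_j)>0$ and $q^k\le z_j$ throughout the stage. The drift of $S(z_{j+1})$ is then at least $2h_j^{-1/4}$. At the end of the stage,

$$S(z_{j+1})\ge2h_j^{-1/4}n_j-h_j\ge2h_{j+1}-h_j\ge h_{j+1}.$$

Thus, with probability at least $\gamma^l/2$, the run does not exceed $z_\infty$ while it remains in $O$. This contradicts Lemma 5 with $B_0=(-\infty,y)$ and $B_1=(z_\infty,\infty)$. Steps 1–3 prove the first assertion.

*Step 4: A regular pair is all of $W$.* Suppose that $v<b$. Since $G(v,v-)>\gamma$, there is $y\in(v,b)$ such that $G(q,q-)>\gamma$ on $[v,y]$. Fix $x\in(u,v)$, so that the hypothesis of Lemma 6(b) holds.

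By regularity, $G(v,(x,y))>0$ or $G(u,(x,y))>0$. In the first case take $B=[x,x']$ with $x'$ slightly above $v$. In the second take $B=[x',x]$ with $x'$ slightly below $u$. Either choice contradicts Lemma 6(b). Hence $v=b$, and $u=a$ by reflection. □

### 3.3 Convergence of Decisions and Estimates

For a regular gap pair, define

$$\lambda_{u,v}:=\frac{G(v,v-)-\gamma}{G(v,v-)-G(u,u)},\qquad F_{u,v}:=\lambda_{u,v}G(u,\cdot)+(1-\lambda_{u,v})G(v,\cdot).$$

**Theorem 1** *Suppose that Assumptions 1–3 hold. In every run, with probability 1, one of the following occurs.*

1. *The decisions converge to a possibly random fixed point $q^\bullet$, and $\hat H^k\to G(q^\bullet,\cdot)$ weakly.*
2. *Two consecutive limit points $u<v$ of $\{q^k\}$ form a gap pair. If this pair is regular, then there are no other limit points, $\hat H^k\to F_{u,v}$ weakly, and the fraction of decisions nearer to $u$ than to $v$ tends to $\lambda_{u,v}$.*

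*In particular, if there is no gap pair, the first alternative has probability 1.*

**Proof**

By Lemmas 3(a) and 4, the set $W$ of limit points is persistent with probability 1. By the strong law for martingales with bounded increments, we may also assume that

$$\int f\,d\hat H^k-\frac1k\sum_{i<k}\int f(x)\,G(q^i,dx)\to0 \tag{7}$$

for all $f$ in a countable convergence-determining class of bounded continuous functions. For the same reason, we may assume that the martingale part $M^k(x)$ of $S^k(x)$ is $o(k)$ for every rational $x$.

If $W=\{q^\bullet\}$, then (7) and Assumption 1 give $\hat H^k\to G(q^\bullet,\cdot)$, as in Cooper et al. (2006). Since $q^k\in\Psi_\gamma(\hat H^k)$, (4) shows that $q^\bullet$ is a fixed point.

Otherwise Proposition 1 supplies a gap pair $u,v$. Suppose that it is regular, so that $W=\{u,v\}$. Fix a rational $x\in(u,v)$. It is a continuity point of both $G(u,\cdot)$ and $G(v,\cdot)$. From some time $k_0$ on, we therefore have $G(q^k,x)<\gamma$ when $q^k\le x$, and $G(q^k,x)>\gamma$ otherwise.

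By (2), the drift of $S^k(x)$ then points toward zero. Considering the last time at which $S^i(x)$ was zero or had the opposite sign, we obtain

$$|S^k(x)|\le|S^{k_0}(x)|+1+2\max_{i\le k}|M^i(x)|=o(k).$$

Let $\lambda_k$ be the fraction of the first $k$ decisions that are at most $x$. Then

$$S^k(x)/k=\lambda_kG(u,u)+(1-\lambda_k)G(v,v-)-\gamma+o(1).$$

Hence $\lambda_k\to\lambda_{u,v}$, and (7) gives $\hat H^k\to F_{u,v}$. □

The condition on gap pairs is exact in the following sense.

**Theorem 2** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) There is no gap pair.*

*(b) For every compact $K\subseteq\mathcal Q$ and all $x<y$, there are $C<\infty$ and $\theta<1$ such that $\mathbb P[V_K(x,y)\ge n]\le C\theta^n$ for every $n$ and every run.*

*If, in addition, Assumption 3 holds and $G(q,\{q\})>0$ for every $q\in\mathcal Q$, they are also equivalent to:*

*(c) In every run the decisions converge with probability 1.*

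**Proof**

Under (a), all persistent sets are singletons by Proposition 1. Thus Lemma 3(b) gives (b), and under Assumption 3, Theorem 1 gives (c).

Now let $u,v$ be a gap pair. Start with $\lfloor\gamma n\rfloor$ observations at $u$ and $n-\lfloor\gamma n\rfloor$ at $v$, and use the smallest quantile. For $k<n\min\{\gamma,1-\gamma\}$ we have $S^k(u-)<0<S^k(v)$. By induction, no observation falls in $(u,v)$ during this period. The decision is $u$ if $S^k(u)\ge0$, and $v$ otherwise.

During a stay at $u$, the process $S^k(u)$ is a random walk with nonzero steps and nonpositive mean, started below 1. The time it needs to become negative is stochastically bounded by a finite random variable whose law does not depend on $n$. The analogous statement holds at $v$. Hence $V_{\{u,v\}}(u,v)\to\infty$ in probability as $n\to\infty$, and (b) fails.

Under the additional hypothesis, apply Lemma 2 to the same run with $O=\{u,v\}$, $x=y=v$, $B=\{v\}$ and $\delta=G(v,\{v\})$. Apply its reflection at $u$. Both bounds tend to 0 as $n\to\infty$. For large $n$, the run therefore remains in $\{u,v\}$ forever with positive probability. Each stay is finite, so (c) fails. □

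### 3.4 Special Cases

In the first two cases $\mathcal Q$ is finite, so Assumptions 1–3 hold and weak convergence is equivalent to convergence in the Wasserstein metric $d_{\mathcal W_1}$. In both, Lee et al. assume a point $q^\bullet$ with $\Psi_\gamma(G(q^\bullet,\cdot))=\{q^\bullet\}$.

**The Contraction Case** Their Theorem 1 further assumes that

$$d_{\mathcal W_1}(G(q,\cdot),G(q^\bullet,\cdot))\le\alpha|q-q^\bullet|,\qquad |x-q^\bullet|\le\kappa\,d_{\mathcal W_1}(F,G(q^\bullet,\cdot))$$

for all $q$, all $F$ and all $x\in\Psi_\gamma(F)$, with $\alpha\kappa<1$. Suppose that $u<v$ is a gap pair, or that $u=v$ is a fixed point. Then $u$ and $v$ are both quantiles of one mixture of $G(u,\cdot)$ and $G(v,\cdot)$. By convexity of $d_{\mathcal W_1}$, the number $r=\max\{|u-q^\bullet|,|v-q^\bullet|\}$ satisfies $r\le\alpha\kappa r$. So there is no gap pair and no other fixed point, and their theorem follows from Theorem 1.

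**The Stochastically Monotonic Case** Suppose that $G(q,x)$ is nondecreasing in $q$. For $u<q^\bullet<v$,

$$G(u,u)\le G(q^\bullet,q^\bullet-)<\gamma<G(q^\bullet,q^\bullet)\le G(v,v-).$$

Thus $q^\bullet$ is the only fixed point, and any gap pair straddles it. There is no gap pair exactly when

$$G(u,(u,v))+G(v,(u,v))>0\quad\text{whenever }u<q^\bullet<v.$$

This condition follows from their Assumption 6, which bounds $G(q,\{q^\bullet\})$ below for all $q$. It therefore recovers their Theorem 2 and provides the relaxation that they suggested.

**Location Families** Let $\mathcal Q=\mathbb R$, and let $G(q,\cdot)$ be the law of $\mu(q)+Z$ with $\mu$ continuous. Let $z_\gamma$ be the $\gamma$-quantile of $Z$, and suppose that

$$\limsup_{q\to\infty}\,(\mu(q)+z_\gamma-q)<0<\liminf_{q\to-\infty}\,(\mu(q)+z_\gamma-q).$$

If $Z$ has a continuous positive density, then Assumptions 1–3 hold and there is no gap pair. The decisions converge however steep or oscillatory $\mu$ may be.

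The same conclusion holds if $Z$ is uniform on $[-d,d]$ and $\mu(q)+q$ is nondecreasing. Indeed, a gap pair would require $\mu(u)-d\ge v$ and $\mu(v)+d\le u$, which contradicts that monotonicity. Taking $\mu(q)=\sqrt{\alpha q^+}$ or $\mu(q)=300-q$ proves the convergence that Lee et al. observed numerically for normal and uniform demand.

**Poisson Demand** Let $\mathcal Q=\{0,1,\ldots\}$, with means $\mu(q)>0$ and $\limsup_{q\to\infty}\mu(q)/q<1$. By Theorem 2, every run converges with probability 1 if and only if no integer $i\ge0$ satisfies $G(i,i)\le\gamma\le G(i+1,i)$.

## 4 Sharpness of the Nondegeneracy Conditions

One might expect uniqueness of quantiles to make (5) unnecessary. In fact, no weaker lower bound on $m$ suffices. The proof of the next theorem is in the Appendix.

**Theorem 3** *Let $m:[0,1]\to[0,1/4]$ be continuous and strictly increasing with $m(0)=0$, and suppose that the integral in (5) diverges. For $\gamma=1/2$ and $\mathcal Q=[0,1]$, there is a weakly continuous family with no gap pair such that*

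$$G(q,q+\varepsilon)\ge\tfrac12+m(\varepsilon),\qquad G(q,(q-\varepsilon)-)\le\tfrac12-m(\varepsilon) \tag{8}$$

*for all $q\in[0,1]$ and $\varepsilon\in(0,1]$, but in every run $\liminf q^k=0$ and $\limsup q^k=1$ with probability 1.*

By (8), each $q$ is the unique median of $G(q,\cdot)$. Thus only Assumption 2(b) fails. The following two examples also use $\gamma=1/2$.

**Example 1 (Assumption 2(a) cannot be dropped)** Let $\mathcal Q=\{0\}\cup\{2^{-j}:j\ge0\}$. Let $G(0,\cdot)$ put mass $1/2$ at each of 0 and 1. Let $G(2^{-j},\cdot)$ put masses $1/2$, $c_j$ and $1/2-c_j$ at $0$, $2^{-j-1}$ and $1$, where $0<c_j\le1/4$ and $c_j\to0$.

Assumptions 1, 2(b) and 3 hold. A gap pair would need $u=0$, but $G(v,(0,v))>0$ for all $v>0$, so there is none. Start from the sample $\{1\}$ and use the smallest quantile. Since $S^k(0)$ is a symmetric random walk, both $q^k=0$ and $q^k>0$ occur infinitely often.

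We choose the $c_j$ inductively. Given $c_0,\ldots,c_{j-1}$, consider the process with $c_j=0$, which takes finitely many values. Let $v>0$ be the largest value visited infinitely often. If $v<1$, then $2v$ is visited finitely often, so $N^k(\{v\})$ is bounded by some $N$. At each visit to $v$ we have $S^k(v)\le N$, so $2N+1$ successive observations equal to 1 force a decision above $v$. By the conditional Borel–Cantelli lemma this happens infinitely often, a contradiction. Hence $v=1$.

Choose $T_j\ge1$ so that this process visits 1 during $[j,T_j]$ with probability at least $1-2^{-j}$, and set $c_j=2^{-j}/(4T_j)$. The actual process can be coupled to agree with it until $T_j$ with probability at least $1-2^{-j}$. The actual process therefore visits both 0 and 1 infinitely often, with probability 1.

**Example 2 (Without regularity the estimates may diverge)** Let $\mathcal Q=\{1,2,3,4\}$, and let $G(1,\cdot),\ldots,G(4,\cdot)$ have mass vectors

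$$(\tfrac14,0,\tfrac34,0),\qquad(\tfrac34,0,\tfrac14,0),\qquad(0,\tfrac14,0,\tfrac34),\qquad(0,\tfrac34,0,\tfrac14).$$

There is no fixed point. The gap pairs are $\{1,2\}$ and $\{3,4\}$, and neither is regular. By Theorem 1, the limit set $W$ contains one of them, and by symmetry we may suppose it contains $\{1,2\}$.

If $\max W=2$, then $N^k(\{2\})$ is bounded. Strings of observations equal to 3 then give a contradiction as in Example 1. Since $G(3,3)<1/2$, the reflection of the first assertion of Lemma 6(b) excludes $\max W=3$. So both 1 and 4 are visited infinitely often.

Every $G(q,\cdot)$ gives mass at least $1/4$ to $\{2,3\}$. If $\hat H^k$ converged, one of the two counts would grow linearly, say $N^k(\{2\})$. By Lemma 1(b), a stay at 2 entered from 1 at time $k$ ends above 2 with conditional probability at most $e^{-(N^k(\{2\})-1)/4}$. For each rational $c>0$, the Borel–Cantelli lemma allows only finitely many such passages with $N^k(\{2\})\ge ck$. This is a contradiction, so $\hat H^k$ diverges with probability 1.

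## 5 Conclusions

For weakly continuous families with nondegenerate fixed points and inward drift at infinity, strong or nonmonotone feedback does not by itself prevent empirical quantile decisions from converging. Permanent oscillation requires a gap pair, which can be detected by examining the distributions at two decisions. Convergence does not imply optimality: Lee et al. (2012) show that a fixed point can perform arbitrarily badly.

Our results do not determine which fixed point is selected or how quickly it is approached. They also leave open discontinuous families on a continuum, and rules that interpolate between observed values.

## Appendix

### A–1 Proof of Lemma 4

Decrease $\delta$ so that $\gamma+\delta<1$. For each integer $x$, the family $\{G(q,\cdot):q\in\mathcal Q\cap[x,R]\}$ is tight by Assumption 1. Together with Assumption 3, this gives $y(x)$ such that

$$G(q,y)\ge\gamma+\delta\quad\text{whenever }y\ge y(x)\text{ and }q\in\mathcal Q\cap[x,y].$$

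At time $k$, choose an integer $y\ge y(x)$ above all observations so far. Then $S^k(y)\ge(1-\gamma)k$, and Lemma 1(b) gives

$$\mathbb P\big[\inf_iq^i\ge x,\ \sup_iq^i=\infty\big]\le e^{-\delta(1-\gamma)k}.$$

Let $k\to\infty$ and use reflection. With probability 1, the decisions are either bounded or unbounded in both directions.

In the latter case, let $w$ be the first decision that is at most $-R$. By Lemma 1(a), $w$ is visited infinitely often. Since $G(w,[w,\infty))>\delta$, there is an integer $y\ge y(\lfloor w\rfloor)$ with $G(w,[w,y])\ge\delta$. The conditional Borel–Cantelli lemma gives $N^k([w,y])\to\infty$.

Apply Lemma 2 with $x=w$, $B=\{w\}$ and $O=\mathcal Q$. Its proof is unchanged when the levels are random but known at the starting time. Once $N^k([w,y])$ exceeds a constant depending only on $\delta$ and $\gamma$, a visit to $w$ is followed by a decision above $y$ with conditional probability at most $1-\eta/2$. Infinitely many round trips therefore have probability 0. □

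### A–2 Proof of Theorem 3

*Construction.* Let $T_j=2^{5^j}$, and for large $j$ let $\varepsilon_j=m^{-1}(T_{j+1}^{-2})$. The number of $j$ with $\varepsilon_j>\varepsilon$ is at least $\log_5\log(e/m(\varepsilon))-O(1)$. Integrating over $\varepsilon$ shows that $\sum_j\varepsilon_j=\infty$.

We choose successive blocks of indices $s_n\le j<t_n$, each with $\sum_{s_n\le j<t_n}\varepsilon_j\ge4$, and put

$$\rho_n=T_{s_n}^{-1/100},\qquad d_n=\frac{\varepsilon_{t_n}}{18t_n}.$$

Take $s_1$ so large that $\rho_1\le1/8$. Take $s_{n+1}>t_n$ so large that $\varepsilon_{s_{n+1}}<d_n$ and $\rho_{n+1}\le T_{t_n}^{-2}/2$. Then $d_n$ decreases, $\sum_n\rho_n\le1/4$, and $\sum_{n'>n}\rho_{n'}\le T_{t_n}^{-2}$.

Define the law of $Z$ as follows. Place the measure $dm$ on $(0,1]$ and its reflection on $[-1,0)$. Add mass $\rho_n$ at $(-1)^nd_n$ for each $n$. Put the remaining mass at $\pm1$, so that each half-line has mass $1/2$.

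Let $G(q,\cdot)$ be the law of $\min\{1,\max\{0,q+Z\}\}$. This family is weakly continuous and satisfies (8). It has no gap pair, because $G(u,(u,v))\ge m(v-u)>0$. After enlarging the probability space, we may represent any run using independent copies $Z^1,Z^2,\ldots$ of $Z$.

*Typical behavior of the noise.* Let

$$\xi_i=\mathbb I_{\{Z^i<0\}}-\tfrac12,\qquad Y_k=\sum_{i\le k}\xi_i,\qquad \ell_k=\lceil k^{3/4}\rceil,\qquad D_k=\{k-\ell_k,\ldots,k\}.$$

With probability 1, $|Y_i|\le i^{0.55}$ for all large $i$. With probability 1, the following also hold for all large odd $n$ and all $j\in[s_n,t_n)$.

1. For each $k\in[T_{s_n},T_{t_n}]$, at least $k^{0.7}$ of the variables $Z^i$ with $k-\ell_k<i\le k$ equal $-d_n$.
2. None of $Z^1,\ldots,Z^{T_{j+1}}$ lies in $(0,\varepsilon_j]$.
3. There is $k$ with $D_k\subseteq[T_j,T_{j+1}]$ and $Y_i<-2T_j$ for all $i\in D_k$.

Each statement follows from the Borel–Cantelli lemma. In statement 1 the expected count is at least $k^{0.74}$, so the Chernoff bounds are summable in $k$. For statement 2,

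$$\mathbb P[0<Z\le\varepsilon_j]\le m(\varepsilon_j)+\sum_{n'>n}\rho_{n'}\le2T_{j+1}^{-2}.$$

For statement 3, write $T=T_j$, so that $T_{j+1}=T^5$. By the reflection principle, $Y$ reaches $-T^2$ at a time $\tau\le T^5/2$, except with probability $O(T^{-1/2})$. Necessarily $\tau>T$. By Kolmogorov's inequality, $Y$ moves by less than $T^2/2$ during the next $\lceil T^{15/4}\rceil$ steps, except with probability $O(T^{-1/4})$. Take $k=\tau+\lceil T^{15/4}\rceil$.

Fix an outcome with these properties and a large odd $n$. The rest of the argument is deterministic.

*The decisions retreat very little.* Suppose that $q^i>x$ on $D_k$, where $k\in[T_{s_n},T_{t_n}]$. Then $S^{k-\ell_k}(x-d_n)\le0$ by (2). Whenever $q^{i-1}>x-d_n$, the $i$th increment of $S(x-d_n)$ is at most $\xi_i$. It equals $\xi_i-1$ if $q^{i-1}>x$ and $Z^i=-d_n$. By statement 1 and induction on $i\in[k,k^{5/4}]$,

$$S^i(x-d_n)\le Y_i-Y_{k-\ell_k}-k^{0.7}\le2k^{0.6875}-k^{0.7}<0,$$

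so $q^i>x-d_n$ throughout that range.

Repeat the argument with $\lfloor k^{5/4}\rfloor\ge k^{1.2}$ in place of $k$. Since $1.2^9>5$, at most $9t_n$ applications are needed to reach $T_{t_n}$. Hence

$$q^i>x\ \text{ on }D_k\quad\Longrightarrow\quad q^i>x-\varepsilon_{t_n}/2\ \text{ on }[k,T_{t_n}]. \tag{9}$$

*The decisions advance.* Suppose that $q^i>x$ on $[T_j,T_{t_n}]$ and that $y=x+\varepsilon_j<1$. By statement 2, each positive $Z^i$ with $T_j<i\le T_{j+1}$ produces an observation above $y$. For $i\in[T_j,T_{j+1}]$, therefore,

$$S^i(y)\le S^{T_j}(y)+Y_i-Y_{T_j}\le2T_j+Y_i.$$

Statement 3 gives $q^i>y$ on some $D_k\subseteq[T_j,T_{j+1}]$. By (9), $q^i>x+\varepsilon_j/2$ on $[T_{j+1},T_{t_n}]$.

Start from $x=-1$ and $j=s_n$, and iterate. The gains over the block total at least 2, whereas $q^i\le1$. So the condition $x+\varepsilon_j<1$ fails for some $j$ in the block, and then $q^{T_j}>1-\varepsilon_j$. Hence $\limsup q^k=1$. The reflected argument on the even blocks gives $\liminf q^k=0$. □
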